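# Adaptive Output Feedback MPC Matches a Controller That Is Told the Plant After a Fixed Delay, at a Sharp Quadratic Loss in Noise Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive output feedback model predictive control (MPC) is known to remain feasible once it is feasible. This leaves open when it can be started. We consider linear plants of order $n$ whose matrices lie in a known compact set of stabilizable and detectable triples, under polytopic constraints with the origin in their interior. We construct a recursively feasible, exponentially convergent MPC scheme and compare it with arbitrary controllers that are told the input-output behavior of the plant at time $N$. Let $N$ be at least a bound that depends only on the dimensions ($40n$ for a single input). If such a controller meets the constraints under noise and message errors of size $\varepsilon\le1$, then the scheme is feasible and meets them under noise of size $c\varepsilon^2$, where $c$ is independent of the set of initial states. The exponent $2$ cannot be lowered for any $N$. Without noise, the scheme can be made feasible exactly when some causal controller meets the constraints with a positive margin. For single-input single-output plants, $N=3n-1$ suffices for this, while $N=3n-2$ does not if $n\ge3$. The optimization problem is mixed-integer up to time $N$ and convex afterwards.

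## I. Introduction

MPC enforces hard constraints by predicting the state with a model. When both the model and the state are unknown, the controller must learn from the outputs while keeping every plant that is still possible within the constraints. This raises three questions. From which initial uncertainty can it be done? For how long must the optimization anticipate learning? How much noise can be tolerated meanwhile?

Tube methods handle an unknown state [4] or unknown parameters [5], and [6] handles both for stable plants. Dey, Dhar and Bhasin [1] combine an adaptive observer with two nested tubes for noise-free single-input single-output (SISO) plants. Their main theorem is recursive feasibility, under the assumption that one gain quadratically stabilizes the whole parameter set. Dey and Bhasin add multiple inputs and outputs, disturbances and robust exponential stability in [2]. In [3] they remove the common gain, but still need tubes and a terminal set that absorb the initial parametric uncertainty as a lumped disturbance. In all three papers, initial feasibility is a hypothesis and is not compared with what other controllers can achieve.

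The learning side has been studied separately. Van Waarde [7] and Camlibel, van Waarde and Rapisarda [8] identify a noise-free plant in the shortest time by keeping each input off an affine subspace. Input design under safety constraints is studied in [9], exploration within adaptive MPC in [10], and unconstrained minimax adaptive control in [11].

In this paper, we prove recursive feasibility and convergence assuming only that each plant in a compact set is stabilizable and detectable (Theorem 1). We then establish initial feasibility against a strong benchmark: any controller that is told the input-output behavior of the plant at time $N$.

- If the benchmark tolerates noise and message errors of size $\varepsilon\le1$, the proposed scheme tolerates noise $c\varepsilon^2$ (Theorem 2). It suffices that $N\ge40n$ for one input, or $N\ge8n^2m(m+1)$ for $m>1$ inputs. These horizons depend neither on $\varepsilon$ nor on the size of the uncertainty. No causal controller can guarantee a smaller exponent (Proposition 1).
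- Without noise, feasibility for some tuning is necessary and sufficient for the existence of a causal controller with a positive constraint margin (Theorem 3). Up to an arbitrarily small scaling, the feasible region is thus the largest possible. For SISO plants the horizon is $3n-1$, which is sharp for $n\ge3$ (Proposition 2).

The main difficulty in Theorem 2 is that only a dither of order $\varepsilon$ is safe, and the much larger control inputs may mask it. We forecast those inputs, fit the dither to the forecast, and show that a wrong forecast is itself informative.

The optimization problem uses known components: scenario trees with a limited branching horizon [12], [13], finite controller coverings [14], and prestabilized predictions [15]. Unlike the problems in [1]–[3], it is not convex during the first $N$ steps.

*Notations:* $\|\cdot\|$ is the $\infty$-norm of a vector or a list of parameters, or the induced norm of a matrix, and $\mathbb B$ is its unit ball. $\|\cdot\|_2$ is the Euclidean norm, $\|g\|_Q^2\triangleq g^TQg$, and $\oplus$ is the Minkowski sum. The gauge of a set $\mathcal Z$ is $|g|_{\mathcal Z}\triangleq\inf\{s>0\mid g\in s\mathcal Z\}$. A sequence $(g_t)$ is identified with the series $\sum_tg_tz^t$.

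## II. Problem Formulation

The plant and its constraints are
$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad y_t=Cx_t+e_t,\tag{1}$$
$$x_t\in\mathcal X,\qquad u_t\in\mathcal U\qquad\forall t\ge0,\tag{2}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^q$. The sets $\mathcal X$ and $\mathcal U$ are compact convex polytopes with the origin in their interiors. The noise has *level* $\varepsilon$ if $\|d_t\|,\|e_t\|\le\varepsilon$ for all $t$.

**Assumption 1.** The triple $(A,B,C)$ lies in a known compact set $\Psi$, each element of which is stabilizable and detectable.

**Assumption 2.** The unknown $\theta\triangleq(A,B,C,x_0)$ lies in a known compact set $\Theta\subseteq\bar\Theta\triangleq\Psi\times\mathcal X$.

Both assumptions hold throughout. In [1], $m=q=1$, there is no noise, and $\Psi$ is a polytope of plants in observable canonical form.

Since $x_0\in\mathcal X$, (2) says that $\zeta_t\triangleq(x_{t+1},u_t)$ lies in $\mathcal Z\triangleq\mathcal X\times\mathcal U$ for all $t\ge0$. Let $y_t(\theta,u)$ be the noise-free output under an input sequence $u$. By the Cayley–Hamilton theorem, two plants have the same outputs for all inputs exactly when they have the same *behavior*
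$$\beta(\theta)\triangleq(CA^kx_0,\;CA^kB)_{k=0}^{2n-1}.$$

**Definition 1.** An *$N$-informed controller* is any rule that computes $u_t\in\mathcal U$ from $y_0,\dots,y_t$ and, for $t\ge N$, also from a message $\hat\beta$.

- It is *causal* if it ignores the message.
- It *tolerates* $\varepsilon\ge0$ if (2) holds for all $\theta\in\Theta$, all noise of level $\varepsilon$, and all messages with $\|\hat\beta-\beta(\theta)\|\le\varepsilon$.
- It is *strictly safe* if there is $\mu>0$ such that, with no noise and an exact message, $\zeta_t\in(1-\mu)\mathcal Z$ for all $t$ and all $\theta\in\Theta$.

Let $\ell\ge1$ be such that, for every plant in $\Psi$, the rows of $CA^\ell$ are spanned by those of $C,\dots,CA^{\ell-1}$. The choice $\ell=n$ is always valid. We use two horizons:
$$N_0\triangleq n+(m+1)\ell-1,\qquad N_1\triangleq\begin{cases}40n,&m=1,\\8n^2m(m+1),&m>1.\end{cases}$$

In Sections III and IV, unless stated otherwise, constants and $O(\cdot)$ terms depend only on $\Psi,\mathcal X,\mathcal U$ and $N$. In particular, they do not depend on $\Theta$, time or the noise level.

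## III. Excitation for State and Parameter Estimation

Let $\mathcal Y$ be a compact box containing $y_t(\theta,u)\oplus\mathbb B$ for all $t\le N$, $\theta\in\bar\Theta$ and inputs in $\mathcal U$. A *history* is a sequence $h=(w_0,u_0,\dots,u_{N-1},w_N)$ with $w_t\in\mathcal Y$ and $u_t\in\mathcal U$. The plants that explain it to accuracy $\Delta$ form the set
$$\Theta(h,\Delta)\triangleq\{\theta\in\Theta\mid\|y_t(\theta,u)-w_t\|\le\Delta\ \ \forall t\le N\}.$$
For $t\ge2n$, define
$$\phi_t\triangleq(u_{t-1},\dots,u_{t-2n})\in\mathbb R^{2nm},\qquad\Phi_t(u)\triangleq[\phi_{2n}\ \cdots\ \phi_t],\qquad\sigma_t\triangleq\min_{\|\alpha\|_2=1}\|\alpha^T\Phi_t(u)\|_2.$$

**Lemma 1.** For $\theta,\theta'\in\bar\Theta$ there are scalars $\chi_0=1,\chi_1,\dots,\chi_{2n}$ and a matrix $P$, all $O(1)$, such that for every input the difference $\tilde y\triangleq y(\theta,u)-y(\theta',u)$ satisfies
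$$\sum_{k=0}^{2n}\chi_k\tilde y_{t-k}=P\phi_t\qquad\forall t\ge2n.\tag{3}$$
If the inputs lie in $\mathcal U$, $\sigma_N>0$, and $\|\tilde y_t\|\le\Delta$ for $t\le N$, then $\|\beta(\theta)-\beta(\theta')\|=O(\Delta/\sigma_N)$.

*Proof.* Let $\chi(z)=\det(I-zA)\det(I-zA')$. Write $\tilde y=\tilde f+\tilde Gu$, where $\tilde f$ and $\tilde G$ are the differences of the free and impulse responses. Then $\chi\tilde f$ is a polynomial of degree less than $2n$, and $\chi\tilde G$ is a polynomial of degree at most $2n$ with no constant term. This gives (3), with $P$ listing the coefficients of $\chi\tilde G$.

Under the further hypotheses, (3) gives $P=O(\Delta/\sigma_N)$. Division by $\chi$ gives the same bound for the coefficients of $\tilde G$ up to degree $2n$. The identity $\tilde f=\tilde y-\tilde Gu$ and $\sigma_N=O(1)$ then give it for $\tilde f$. ∎

Put $T\triangleq2n(m+1)-1$, so that $\Phi_T$ is square. A sequence known in advance, however large, cannot mask a suitably chosen dither.

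**Lemma 2.** There is $c_1=c_1(n,m)>0$ such that, for all $u_0,\dots,u_{T-1}\in\mathbb R^m$ and $\eta>0$, some sequence $\nu$ with $\|\nu\|\le\eta$ makes the smallest singular value of $\Phi_T(u+\nu)$ at least $c_1\eta$.

*Proof.* By scaling, assume $\eta=1$. Constants in this proof depend only on $n$ and $m$. Let $D(\nu)$ and $E(\nu)$ be the determinant and the adjugate of $\Phi_T(u+\nu)$. Let $\bar D$ and $\bar E$ be the maxima of $|D|$ and of the moduli of the entries of $E$ on the cube $\|\nu\|\le1$.

The part of $D$ of degree $2nm$ is $\det\Phi_T(\nu)$. It is not identically zero: placing the $i$th unit vector at time $2ni-1$, for $1\le i\le m$, and zero elsewhere makes $\Phi_T(\nu)$ a permutation matrix. Hence $\bar D,\bar E>0$.

Differentiate $\Phi_T(u+\nu)E=DI$ in a direction $\nu'$ and multiply on the left by $E$:
$$E\,\Phi_T(\nu')\,E=E\,\partial D-D\,\partial E.\tag{4}$$
Since $D$ and $E$ are polynomials of bounded degree, the right side is $O(\bar E\bar D)$ on the cube whenever $\|\nu'\|\le1$.

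Take a point at which an entry of $E$ has modulus $\bar E$, and let $\alpha^T$ and $\gamma$ be the row and the column through that entry. Split $\alpha$ into blocks $\alpha_1,\dots,\alpha_{2n}\in\mathbb R^m$, and index $\gamma$ by $t=2n,\dots,T$. The coefficients of the linear form $\nu'\mapsto\alpha^T\Phi_T(\nu')\gamma$ are those of the product $(\sum_i\alpha_iz^{-i})(\sum_t\gamma_tz^t)$. Such a product is nonzero whenever both factors are. By compactness and homogeneity, some $\|\nu'\|\le1$ therefore makes the form at least a constant times $\|\alpha\|\|\gamma\|=\bar E^2$.

This form is an entry of the left side of (4), so $\bar E=O(\bar D)$. At a maximizer of $|D|$, the inverse $E/D$ is thus $O(1)$. ∎

For exact data we use the rank-increasing rule of [7], [8]. We include a proof because our plants need not be minimal. For $t\ge\ell$, put
$$\omega_t\triangleq(w_{t-1},\dots,w_{t-\ell},u_{t-1},\dots,u_{t-\ell}).$$
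Let $\mathcal A_t$ be the set of values of $u_{t-1}$ for which $\omega_t\in\operatorname{span}\{\omega_\ell,\dots,\omega_{t-1}\}$. It is an affine subspace, possibly empty, and is known when $u_{t-1}$ is chosen.

**Lemma 3.** Let $N=N_0$. Suppose that $u_{t-1}\notin\mathcal A_t$ whenever $\ell\le t\le N$ and $\mathcal A_t\ne\mathbb R^m$. Then $\beta$ is constant on $\Theta(h,0)$.

*Proof.* Let $\theta\in\Theta(h,0)$. By the choice of $\ell$, every noise-free trajectory of $\theta$ obeys $y_t=\Lambda_\theta\omega_t$ for $t\ge\ell$, with a fixed matrix $\Lambda_\theta$. Thus $\omega_{t+1}=\Gamma_\theta\omega_t+Eu_t$, where $\Gamma_\theta$ shifts the window and inserts $\Lambda_\theta\omega_t$, and $E$ inserts the input. The windows that this plant generates from arbitrary states and inputs form a space $V_\theta$ of dimension at most $n+m\ell$. This space is $\Gamma_\theta$-invariant and contains $\operatorname{im}E$.

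If the $n+m\ell$ vectors $\omega_\ell,\dots,\omega_N$ are independent, their span $V$ equals $V_\theta$. Otherwise, let $\omega_t$ be the first dependent one, and let $V$ be the span of its predecessors. Then $\mathcal A_t=\mathbb R^m$, so $\operatorname{im}E\subseteq V$. Also $\Gamma_\theta\omega_s=\omega_{s+1}-Eu_s\in V$ for $\ell\le s<t$.

In both cases, $V$ is $\Gamma_\theta$-invariant, contains $\omega_\ell$ and $\operatorname{im}E$, and is spanned by vectors $\omega_s$ with $\Lambda_\theta\omega_s=w_s$. The restriction of $\Lambda_\theta$ to $V$ is therefore the same for all $\theta\in\Theta(h,0)$. These plants have equal outputs under every input that begins with $u_0,\dots,u_{\ell-1}$. Subtracting two such responses shows that their impulse responses agree, and hence so do their free responses. ∎

## IV. Adaptive Output Feedback MPC

### A. A finite family of observers and gains

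From time $N$ on, the input has the form
$$u_t=K_\lambda\hat x_t+v_t,\qquad\hat x_{t+1}=(A_\lambda-L_\lambda C_\lambda)\hat x_t+B_\lambda u_t+L_\lambda y_t,\qquad\hat x_N=0,\tag{5}$$
where $\lambda$ is a label and $A_\lambda-L_\lambda C_\lambda$ is Schur stable. Let $F(\theta,\lambda)$ be the state matrix of the loop (1), (5), whose state is $(x_t,\hat x_t)$.

**Lemma 4.** There are finitely many controllers (5), an integer $H$ and $\eta_0>0$ with the following properties, where $\lambda$ is said to *match* $\theta$ if $\|F(\theta,\lambda)^H\|<1/3$.

(a) For each $\theta'\in\bar\Theta$, some $\lambda$ matches every $\theta\in\bar\Theta$ with $\|\beta(\theta)-\beta(\theta')\|\le\eta_0$.

(b) Let $\lambda$ match $\theta$ and $\theta'$. Apply to both the same inputs from $\mathcal U$ before time $N$, and then (5) with the same $v_t=O(1)$. Without noise, their inputs and outputs differ by $O(\|\beta(\theta)-\beta(\theta')\|)$ at all times.

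*Proof.* (a) Take a stabilizing observer-based controller for $\theta'$. It stabilizes every $\theta$ with $\beta(\theta)=\beta(\theta')$, because the transfer functions agree and all hidden modes are stable. By compactness, it also stabilizes every $\theta\in\bar\Theta$ with $\|\beta(\theta)-\beta(\theta')\|\le2\eta(\theta')$, for some $\eta(\theta')>0$. Cover $\beta(\bar\Theta)$ by finitely many of the balls of radius $\eta(\theta')$ around $\beta(\theta')$, and let $\eta_0$ be the least radius. Powers decay uniformly on a compact set of Schur matrices, which gives $H$.

(b) Write $\Delta=\|\beta(\theta)-\beta(\theta')\|$. The differences of the terms $CA^kx_0$ and $CA^kB$ obey the recurrence with coefficients $\chi_k$, so they are $O(\Delta)$ for $k\le N+4n$. This settles the times before $N$.

From time $N$ on, $(u,y)$ is the response for $v=0$ plus the convolution of $v$ with the closed-loop impulse response. For each of these two responses, the difference between the plants obeys a recurrence of order $4n$ with characteristic roots of modulus at most $3^{-1/H}$. Its $\ell^1$ norm is therefore at most a constant times the largest of its first $4n$ terms. The corresponding terms of each response are polynomials in the quantities bounded above, so their differences are $O(\Delta)$. ∎

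### B. Tubes around the scenarios

Let $\bar v$ bound $\|u_t-K_\lambda\hat x_t\|$ whenever an observer in (5) is driven by inputs in $\mathcal U$ and outputs in $\mathcal Y$. A *plan* $p=(\lambda,v)$ consists of a label and a sequence with $v_t\in\mathcal U$ for $t<N$ and $\|v_t\|\le\bar v$ for $t\ge N$. It applies $u_t=v_t$ before time $N$, and (5) afterwards. Its noise-free signals are denoted by $\zeta_t(\theta,p)$, $y_t(\theta,p)$, and so on.

By the choice of $\bar v$, every noise-free trajectory that satisfies (2) is generated by a plan with any prescribed label.

There is a constant $\kappa\ge1$ such that the following holds for $\delta\le1/\kappa$. Let $\|\theta-\theta^\circ\|\le\delta$. Apply one plan to $\theta$ with noise of level $\delta$, and to $\theta^\circ$ without noise.

- **(T1)** The outputs differ by at most $\kappa\delta$ up to time $N$.
- **(T2)** If $\lambda$ matches $\theta^\circ$, then $\|F(\theta,\lambda)^H\|\le1/2$, and the states, inputs and outputs differ by at most $\kappa\delta$ at all times.

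Indeed, the first $N$ steps and $F^H$ are Lipschitz in the data. In (T2), the trajectory of $\theta^\circ$ is $O(1)$. The error therefore obeys uniformly stable dynamics driven by $O(\delta)$ terms.

### C. Constrained optimal control problem

Choose an integer $M>N$, a weight $Q\succ0$, and $\delta\in(0,1/\kappa]$ with $4\kappa\delta\mathbb B\subseteq\mathcal Z$. Let $\mathcal S\subseteq\Theta$ be a finite $\delta$-net of *scenarios*. The observer keeps the set $\mathcal S_t$ of scenarios whose noise-free outputs, under the plan applied so far, are within $\kappa\delta$ of $y_0,\dots,y_t$.

Up to time $N$, each measurement is also rounded to a nearest point of a finite $\kappa\delta$-net of $\mathcal Y$. A *leaf* is a sequence $w=(w_0,\dots,w_N)$ of points of this net. Let $\mathcal W_t$ be the set of leaves that begin with the rounded measurements up to time $\min\{t,N\}$.

The decision variable is one plan $p^w=(\lambda^w,v^w)$ for each $w\in\mathcal W_t$. A pair $(\theta,w)\in\mathcal S_t\times\mathcal W_t$ is *active* if $\|y_s(\theta,p^w)-w_s\|<3\kappa\delta$ for all $s\le N$. The problem at time $t$ is
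$$\mathbb{OP}_t:\qquad\min_{\{p^w\}}\ \max_{(\theta,w)\text{ active}}\ \sum_{s\ge0}2^{s/H}\big\|\big(x_s(\theta,p^w),u_s(\theta,p^w)\big)\big\|_Q^2$$
subject to:

- **(6a)** The values $v^w_s$ for $s<t$, and the label if $t>N$, are those already applied.
- **(6b)** For $s<N$, $v_s^w=v_s^{w'}$ whenever $w$ and $w'$ agree up to index $s$.
- **(6c)** $v^w_s=0$ for $s\ge t+M$.
- **(6d)** For each active pair, $\lambda^w$ matches $\theta$, and $\zeta_s(\theta,p^w)\oplus2\kappa\delta\mathbb B\subseteq\mathcal Z$ for all $s\ge0$.

An empty maximum is zero. We call $\mathbb{OP}$ *initially feasible* if $\mathbb{OP}_0$ is feasible for every $y_0\in\mathcal Y$.

By matching and (6c), each sum is a finite convex quadratic in $v^w$. Moreover, $\zeta_s\in\frac12\mathcal Z$ for $s\ge t+M+O(1)$, so only finitely many inclusions in (6d) are needed. Inactivity is a disjunction of closed linear inequalities. Hence $\mathbb{OP}_t$ is a finite mixed-integer convex program, and its minimum is attained when it is feasible. For $t>N$, the leaf, the label and the active pairs are fixed, and the program is convex.

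**Algorithm 1.**
*Offline:* Compute the controllers of Lemma 4, the constant $\kappa$ and the two nets.
*Online, for $t\ge0$:*

1. Measure $y_t$, and update $\mathcal S_t$ and $\mathcal W_t$.
2. Solve $\mathbb{OP}_t$ and read off $v_t$, which is common to all leaves in $\mathcal W_t$.
3. Apply $u_t=v_t$ if $t<N$, and (5) otherwise.

### D. Recursive feasibility and convergence

**Theorem 1.** Let the noise have level $\delta'\le\delta$, and let $\mathbb{OP}_0$ be feasible. Under Algorithm 1, $\mathbb{OP}_t$ is feasible and $\zeta_t\oplus\kappa\delta\mathbb B\subseteq\mathcal Z$ for all $t$. Moreover,
$$\|x_t\|+\|u_t\|\le\bar c\,\bar\rho^{\,t}+O(\delta'),$$
where $\bar\rho<1$, and $\bar c$ may also depend on $M$ and $Q$.

*Proof.* A solution of $\mathbb{OP}_t$, restricted to $\mathcal W_{t+1}$, satisfies (6a)–(6c) at time $t+1$. Its active pairs were already active at time $t$, so it satisfies (6d) too. Thus feasibility persists and the optimal value does not increase.

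Let $\theta^\circ\in\mathcal S$ be within $\delta$ of the true $\theta$. By (T1), $\theta^\circ\in\mathcal S_N$, and its outputs are within $2\kappa\delta$ of the remaining leaf. It is therefore active at time $N$, and the applied label matches it. By (T2), it stays in $\mathcal S_t$, and stays active, for all $t\ge N$. Now (6d) and (T2) give $\zeta_t\oplus\kappa\delta\mathbb B\subseteq\mathcal Z$ for all $t$.

Under the applied plan, every partial sum of the cost of $\theta^\circ$ is at most the value of $\mathbb{OP}_0$, which is bounded in terms of $M$ and $Q$. So the state and input of $\theta^\circ$ decay exponentially. The same then holds for its observer state, and for $v_t$. By (T2), the true loop is uniformly exponentially stable and is driven by $v_t$ and the noise. The bound follows. ∎

### E. Initial feasibility with noise

Put $G(\theta,p)\triangleq\sup_t|\zeta_t(\theta,p)|_{\mathcal Z}$ if the label of $p$ matches $\theta$, and $G(\theta,p)\triangleq\infty$ otherwise. A history $h$ is *$(\delta,\mu)$-safe* if some plan $p$ that begins with the inputs of $h$ satisfies
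$$G(\theta,p)<1-\mu\qquad\forall\theta\in\Theta(h,3\kappa\delta).$$
A *strategy* chooses $u_t\in\mathcal U$ from $w_0,\dots,w_t$ for $t<N$. It *enforces* a set of histories if the resulting history lies in that set for all $w_0,\dots,w_N\in\mathcal Y$.

**Lemma 5.** There is $c_2>0$ such that the following holds for $\mu\in(0,1]$. If a strategy enforces the $(\delta,\mu)$-safe histories, $\delta\le c_2\mu$, and $M\ge N+1/(c_2\mu)$, then $\mathbb{OP}$ is initially feasible.

*Proof.* Assign to each leaf the plan of the history that the strategy produces from it. Then (6b) holds. Replace $v_t$ by $\gamma_tv_t$, where $\gamma_t$ equals $1$ up to time $N$, decreases linearly to $0$ at time $M$, and then stays at $0$. This gives (6c) and leaves the active pairs unchanged.

An active scenario lies in $\Theta(h,3\kappa\delta)$, so it is matched. Let $s_t$ and $s'_t$ be its closed-loop states under the old and new plans. The difference $\tilde s_t=s'_t-\gamma_ts_t$ vanishes at time $N$ and obeys
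$$\tilde s_{t+1}=F\tilde s_t+(\gamma_t-\gamma_{t+1})s_{t+1}.$$
Since $s_t=O(1)$, the new $\zeta_t$ is $\gamma_t$ times the old one, plus $O(1/(M-N))$. The tube in (6d) thus has gauge at most $1-\mu+O(c_2\mu)$, which is at most $1$ for small $c_2$. ∎

**Theorem 2.** Let $N\ge N_1$. There is $c>0$, depending only on $\Psi,\mathcal X,\mathcal U$ and $N$, with the following property. If some $N$-informed controller tolerates $\varepsilon\in(0,1]$, then $\mathbb{OP}$ is initially feasible whenever
$$0<\delta\le c\varepsilon^2\qquad\text{and}\qquad M\ge N+1/(c\varepsilon).$$
In particular, Algorithm 1 with $\delta=c\varepsilon^2$ is a causal controller that tolerates $c\varepsilon^2$.

*Proof.* Let $\pi$ be the informed controller. We first fix a small constant $a>0$, and then take $c$ small in terms of $a$. The $O(\cdot)$ terms and the constants $c_3,\dots,c_6$ below depend on neither.

*Step 1: the strategy.* Choose $r>0$ with $r\mathbb B\subseteq\frac12\mathcal U$. The strategy feeds values $\bar y_t$ to a copy of $\pi$, reads its output $\bar u_t$, and applies
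$$u_t=(1-a\varepsilon)\bar u_t+\nu_t,\qquad\|\nu_t\|\le ra\varepsilon.\tag{7}$$
Thus $u_t\in(1-a\varepsilon/2)\mathcal U$. By default, $\bar y_t=w_t$ and $\nu_t=0$.

Let $(S,R)=(18n,2)$ if $m=1$, and $(S,R)=(T,4nm)$ if $m>1$. Put $t_i=4n+iS$, so that $t_R\le N$. For $0\le i<R$, round $i$ starts at time $t_i$ and proceeds as follows.

1. Pick $\theta_i\in\Theta$ whose outputs under the past inputs are within $3\kappa\delta$ of $w_0,\dots,w_{t_i}$. If there is none, keep the default.
2. Simulate the copy of $\pi$ forward on $\theta_i$, using (7) with no further dither and feeding it the simulated outputs $\hat y_t$ for $t_i<t<t_i+T$. This forecasts $T$ inputs. Apply Lemma 2 to them with $\eta=ra\varepsilon$.
3. Use the resulting dither, and feed $\bar y_t=\hat y_t$, as long as $\|w_t-\hat y_t\|\le\varepsilon/4$. At the first violation the round *fails*, and the default is used until the next round.

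In every case,
$$\|\bar y_t-w_t\|\le\varepsilon/4\qquad\forall t\le N.\tag{8}$$
Fix a history $h$ of this strategy and put $\Theta_h=\Theta(h,3\kappa\delta)$. We show that $h$ is $(\delta,a\varepsilon/4)$-safe. This is trivial if $\Theta_h$ is empty, so assume it is not. Then every $\theta_i$ exists.

*Step 2: $\sigma_N\ge c_3a\varepsilon$.* If some round does not fail, its inputs are the dithered forecast, and Lemma 2 gives the claim. Suppose that all rounds fail.

Take $\theta\in\Theta_h$ and let $\tilde y=y(\theta,u)-y(\theta_i,u)$. Up to time $t_i$ we have $\|\tilde y_s\|\le6\kappa\delta$. The dither moves the outputs of $\theta_i$ by $O(a\varepsilon)$, so at the time $t$ of failure
$$\|\tilde y_t\|\ge\varepsilon/4-3\kappa\delta-O(a\varepsilon)\ge\varepsilon/8.$$
Solving (3) forward gives $\|\tilde y_t\|=O(\delta+\max_{t_i<s\le t}\|P\phi_s\|)$. Hence some row $\alpha^T$ of $P$, with $\alpha=O(1)$, satisfies
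$$\alpha^T\phi_s=O(\delta)\ \text{ for }2n\le s\le t_i,\qquad|\alpha^T\phi_{s^*}|\ge c_4\varepsilon\ \text{ for some }s^*\in(t_i,t_i+T).\tag{9}$$

*Case $m>1$.* We use a determinant count of the kind familiar from adaptive linear-quadratic control [16]. Let $W_i=\delta^2I+\sum_{s=2n}^{t_i}\phi_s\phi_s^T$. By (9), $\alpha^TW_i\alpha=O(\delta^2)$. The Cauchy–Schwarz inequality gives
$$\frac{\det W_{i+1}}{\det W_i}\ge\phi_{s^*}^TW_i^{-1}\phi_{s^*}\ge\frac{(\alpha^T\phi_{s^*})^2}{\alpha^TW_i\alpha}\ge\frac{c_5\varepsilon^2}{\delta^2}\ge\frac{c_5}{c\,\delta}.$$
Since $\det W_0\ge\delta^{4nm}$ and $R=4nm$, we get $\det W_R\ge(c_5/c)^R$. For small $c$ this contradicts $W_R=O(1)$.

*Case $m=1$.* Let $\alpha'$ be a unit vector that attains $\sigma_{t_{i+1}}$. Regard $\alpha$ and $\alpha'$ as polynomials in the powers $z,\dots,z^{2n}$. Put
$$f_s=\alpha^T\phi_s,\qquad g(z)=\sum_{k=1}^{18n}f_{t_i+k}z^k.$$
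Scalar filters commute and $t_i\ge4n$, so
$$\sum_{k=1}^{2n}\alpha'_kf_{s-k}=\sum_{k=1}^{2n}\alpha_k\,\alpha'^T\phi_{s-k}=O(\|\alpha\|\sigma_{t_{i+1}})\qquad\text{for }t_i<s\le t_{i+1}.$$
By (9), the coefficients of $\alpha'g$ up to degree $18n$ are therefore $O(\|\alpha\|\sigma_{t_{i+1}}+\delta)$. The remaining coefficients are $O(\|\alpha\|)$.

Consider a circle $|z|=\varrho\le1$. By Cauchy's estimate and (9), the maxima of $|\alpha'|$ and $|g|$ on it are at least constants times $\varrho^{2n}$ and $\varepsilon\varrho^{4n}$, respectively. For polynomials of bounded degree, the maximum of a product on a circle is at least a constant times the product of the maxima. This classical fact follows by rescaling the circle and using compactness. Hence
$$\varepsilon\varrho^{6n}=O\big(\|\alpha\|\sigma_{t_{i+1}}+\delta+\|\alpha\|\varrho^{18n}\big).$$
By (9), $\varepsilon=O(\|\alpha\|)$, so we may take $\varrho^{6n}$ to be a small constant times $(\varepsilon/\|\alpha\|)^{1/2}$. The last term is then absorbed by the left side. So is $\delta$, because the left side is at least a constant times $\varepsilon^{3/2}$. We obtain
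$$\sigma_{t_{i+1}}\ge c_6(\varepsilon/\|\alpha\|)^{3/2}.\tag{10}$$
In round $0$, $\alpha=O(1)$, so $\sigma_{t_1}$ is at least a constant times $\varepsilon^{3/2}$. In round $1$, (9) then gives $\alpha=O(\delta/\sigma_{t_1})=O(\varepsilon^{1/2})$. By (10), $\sigma_{t_2}$ is at least a constant times $\varepsilon^{3/4}\ge\varepsilon$. This proves the claim.

*Step 3: the plan.* Fix $\theta'\in\Theta_h$. By Lemma 1 and Step 2, for small $c$,
$$\|\beta(\theta)-\beta(\theta')\|=O(c\varepsilon/a)\le a^2\varepsilon\qquad\forall\theta\in\Theta_h.\tag{11}$$
If $a^2\le\eta_0$, Lemma 4(a) gives a label $\lambda$ that matches all of $\Theta_h$.

Give the copy of $\pi$ the message $\beta(\theta')$ and continue it forever on the noise-free plant $\theta'$. Use (7) with $\nu_t=0$ for $t\ge N$, and feed it $\bar y_t=y_t(\theta',u)$ for $t>N$. This is a run of $\pi$ on $\theta'$ with disturbance $B'(u_t-\bar u_t)=O(a\varepsilon)$. By (8), its sensor noise is at most $\varepsilon/4+3\kappa\delta$. Its state therefore stays in $\mathcal X$. So the trajectory is generated by a plan $p$ with label $\lambda$ that begins with the inputs of $h$.

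Now apply $p$ to any $\theta\in\Theta_h$. By (11) and Lemma 4(b), the inputs and outputs differ from those of $\theta'$ by $O(a^2\varepsilon)$. In particular, $u_t(\theta,p)\in(1-a\varepsilon/3)\mathcal U$. Put
$$d_t=B\big(u_t(\theta,p)-\bar u_t\big),\qquad e_t=\bar y_t-y_t(\theta,p).$$
Both have norm at most $\varepsilon/2$. By (11), $\beta(\theta')$ is an allowed message for $\theta$. Hence $x_t(\theta,p)$ is the state of a run of $\pi$ on $\theta$ with this noise and message.

Any single $d_t$ could be changed by a vector in $\frac\varepsilon2\mathbb B$ without exceeding level $\varepsilon$. Therefore $x_{t+1}(\theta,p)\oplus\frac\varepsilon2\mathbb B\subseteq\mathcal X$. For small $a$ this gives $G(\theta,p)\le1-a\varepsilon/3$, so $h$ is $(\delta,a\varepsilon/4)$-safe. Lemma 5 and Theorem 1 complete the proof. ∎

### F. Initial feasibility without noise

A strictly safe controller may be discontinuous and need not tolerate any noise, so Theorem 2 does not apply to it. Compactness replaces that hypothesis and permits the shorter horizon $N_0$. Openness below is relative to the compact space of histories.

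**Lemma 6.** (a) An open set that can be enforced can also be enforced while keeping each input off a prescribed proper affine subspace, which may depend on the past.

(b) If the union of open sets $\mathcal O^1\subseteq\mathcal O^2\subseteq\cdots$ can be enforced, then so can some $\mathcal O^k$.

*Proof.* For a set $\mathcal O$ of histories ending at time $t+1$, define a set of histories ending at time $t$ by
$$\operatorname{Pre}\mathcal O\triangleq\{h\mid\{(h,u)\}\times\mathcal Y\subseteq\mathcal O\text{ for some }u\in\mathcal U\}.$$
A set of full histories can be enforced exactly when $\operatorname{Pre}^N\mathcal O=\mathcal Y$.

If $\mathcal O$ is open, then the pairs $(h,u)$ above form an open set, because $\mathcal Y$ is compact. Hence $\operatorname{Pre}\mathcal O$ is open. For $h\in\operatorname{Pre}\mathcal O$, the suitable inputs form a nonempty relatively open subset of $\mathcal U$, which lies in no proper affine subspace. This proves (a).

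Compactness of $\mathcal Y$ also shows that $\operatorname{Pre}$ commutes with increasing unions of open sets. So the increasing open sets $\operatorname{Pre}^N\mathcal O^k$ cover $\mathcal Y$, and one of them equals it. ∎

**Theorem 3.** For $N=N_0$, the following are equivalent.

1. A strictly safe causal controller exists.
2. A strictly safe $N$-informed controller exists.
3. $\mathbb{OP}$ is initially feasible for some $\delta>0$ and $M$.

*Proof.* Theorem 1 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. Assume 2.

Call $(\lambda,v_N,v_{N+1},\dots)$ the *tail* of a plan. For a fixed tail, $G$ is upper semicontinuous in $\theta$ and the first $N$ inputs, since matching is an open condition that implies uniform exponential stability. Let $[\theta]$ be the set of plants in $\Theta$ with behavior $\beta(\theta)$. Let $\mathcal O$ be the set of histories $h$ such that, for each $\theta\in\Theta(h,0)$, some tail appended to the inputs of $h$ gives $G<1$ on $[\theta]$.

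The informed controller enforces $\mathcal O$. Indeed, under it all plants in $[\theta]$ have the same inputs and outputs. Their trajectories are thus generated by a single plan, whose label we take from Lemma 4(a).

The set $\mathcal O$ is open. Suppose that $h_k\to h\in\mathcal O$ and that $\theta_k\in\Theta(h_k,0)$ witnesses $h_k\notin\mathcal O$. Along a subsequence, $\theta_k\to\theta\in\Theta(h,0)$. Take the tail that works for $h$ and $\theta$. Appended to the inputs of $h_k$, it gives $G\ge1$ at some $\theta'_k\in[\theta_k]$. A limit point of $\theta'_k$ lies in $[\theta]$ and has $G\ge1$ for $h$, which is a contradiction.

By Lemmas 6(a) and 3, some strategy produces only histories $h\in\mathcal O$ for which $\beta$ is constant on $\Theta(h,0)$. For such an $h$, one plan has $G<1$ on all of $\Theta(h,0)$.

Let $\mathcal O^k$ be the set of $(1/k,1/k)$-safe histories. These sets increase with $k$. They are open, by compactness of $\Theta$ and upper semicontinuity of $G$. Each history $h$ above lies in some $\mathcal O^k$. Otherwise there would be plants in $\Theta(h,3\kappa/k)$ with $G\ge1-1/k$ under its plan, and a limit point would lie in $\Theta(h,0)$ with $G\ge1$.

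By Lemma 6(b), some $\mathcal O^k$ can be enforced. A safe history remains safe when $\delta$ decreases, so Lemma 5 gives 3. ∎

**Corollary 1.** Let $N=N_0$, with $\delta$ and $M$ suitably chosen.

(a) For every $\Psi$ satisfying Assumption 1, there is $r_0>0$ such that $\mathbb{OP}$ is initially feasible for $\Theta=\Psi\times r_0\mathbb B$.

(b) If some causal controller satisfies (2) without noise on $\Psi\times\mathcal X_0$, with $\mathcal X_0$ compact, then $\mathbb{OP}$ is initially feasible on $\Psi\times s\mathcal X_0$ for every $s\in(0,1)$.

*Proof.* For (a), an informed controller applies the plan with $v=0$ and a matching label, which gives $\zeta_t=O(r_0)$. For (b), if $\pi$ is the given controller, then $y\mapsto s\pi(y/s)$ scales all trajectories by $s$ and is strictly safe. Apply Theorem 3 in both cases. ∎

Part (a) needs no common stabilizing gain. Part (b) applies in particular to the controllers of [1]–[3].

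**Remark 1.** The margin cannot be removed by any scheme that guarantees convergence. For $x_{t+1}=2x_t+u_t$ with $\mathcal X=\mathcal U=[-1,1]$ and $x_0=1$, the only trajectory satisfying (2) is $x_t\equiv1$.

**Remark 2.** In Theorem 2, the size of $\mathbb{OP}_0$ can be taken polynomial in $1/\varepsilon$, but the exponent grows with the dimensions and with $N$. We do not claim that Algorithm 1 tolerates as much noise as [2] or [3] on instances where those apply. Theorem 1 asserts convergence rather than Lyapunov stability, because the controller may probe even when $x_0=0$.

## V. Examples

The first example shows that the exponent in Theorem 2 is optimal, even with full state measurement.

**Proposition 1.** For every $N\ge1$ there are $\Psi,\mathcal X,\mathcal U$, with $n=3$ and $m=1$, and $c_7>0$ such that the following holds. For each sufficiently small $\eta>0$ there is a set $\Theta$ on which an $N$-informed controller tolerates $c_7\eta$, while no causal controller tolerates $100\eta^2$.

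*Proof.* With superscripts denoting components, let $C=I_3$ and
$$x^1_{t+1}=x^1_t+x^2_t,\qquad x^2_{t+1}=x^2_t+u_t,\qquad x^3_{t+1}=(1-b)x^3_t+bu_t,\qquad b\in[\tfrac23,1].$$
Let $\mathcal U=[-1,1]$, and let $\mathcal X$ be the part of a large cube on which $x^1+\frac18|x^3+\frac23|\le1$. The initial state is known: $x_0^2=N+\frac14$, $x_0^3=-1$, and $x^1_0$ is chosen so that, without disturbances,
$$x^1_{N+1}=1-\eta+\sum_{t<N}(N-t)(u_t+1).\tag{12}$$

The informed controller reads $b$ from the message. It applies $u_t=-1$ for $t<N$, then $u_N=-1+1/(3b)$, and then $u_t=-y^1_t-2y^2_t$.

For $\eta=0$ and no noise, we get $x^1_{N+1}=1$, $x^2_{N+1}\in[-\frac5{12},-\frac14]$ and $x^3_{N+1}=-\frac23$. At all other times $x^1_t\le\frac34$ and $|x^3_t|\le1$, so the left side of the state constraint is at most $\frac{23}{24}$. Also $|u_t|\le\frac34$ for $t\ge N$.

A positive $\eta$ moves the trajectory by $O(\eta)$ and creates a slack of $\eta$ at time $N+1$. Noise and message errors of size $\varepsilon$ move it by $O(\varepsilon)$. So the controller tolerates $c_7\eta$ for some $c_7>0$.

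Now suppose that a causal controller tolerates $100\eta^2$, where $\eta\le1/300$. Run it without noise on $b=1$. By (12) and the constraints,
$$0\le u_t+1\le\eta\ \text{ for }t<N,\qquad|x^3_{N+1}+\tfrac23|\le8\eta.$$
Thus $u_N+1\ge\frac13-8\eta$.

Apply the same inputs to $b=1-100\eta$. For this plant, $x^3_t+1\in[0,\eta]$ for $t\le N$, and $x^3_{t+1}$ differs from its value in the first run by $100\eta|x^3_t-u_t|$. For $t<N$ this is at most $100\eta^2$. Sensor noise can therefore make the measurements agree up to time $N$, so the controller does apply the same $u_0,\dots,u_N$.

At time $N+1$, the third components differ by at least $100\eta(\frac13-9\eta)>16\eta$. By (12), both must lie within $8\eta$ of $-\frac23$, which is a contradiction. ∎

The second example concerns the horizon. It uses the plant structure of [1], for which $N_0=3n-1$.

**Proposition 2.** Let $n\ge3$. Each of the following occurs for some $\mathcal X,\mathcal U$ and some box $\Theta$ of stable, controllable SISO plants in observable canonical form.

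(a) A $(3n-2)$-informed controller is strictly safe and tolerates some $\varepsilon>0$, but no causal controller satisfies (2), even without noise.

(b) A strictly safe causal controller exists, but $\mathbb{OP}$ with $N=3n-2$ is not initially feasible for any $\delta$ and $M$.

*Proof.* Let $\tau=3n-2$ for (a) and $\tau=3n-1$ for (b), and put $k_0=\tau-2n+1$. Write $\mathbf e_i$ for the unit vectors. In canonical form, $C=\mathbf e_1^T$, $B=b$, the first column of $A$ is $(a_1,\dots,a_n)$, and $A\mathbf e_i=\mathbf e_{i-1}$ for $i\ge2$. The plant equation is
$$a(z)y=b(z)u+\xi(z),\qquad a(z)=1-\sum_ia_iz^i,\quad b(z)=\sum_ib_iz^i,\quad\xi(z)=\sum_ix_0^iz^{i-1}.$$

*Nominal plant.* Take $a(z)=(1-z/3)^n$ and $b=(I+A+\dots+A^{k_0})\mathbf e_n$. The pair $(A,\mathbf e_n)$ is controllable and the matrix in parentheses is invertible, so $(A,b)$ is controllable. Also $Cb\ge1$. Let $\bar u_t=1$ for $2n-1\le t\le\tau$, and $\bar u_t=0$ otherwise. Under this input, the derivative of $x_{\tau+1}$ with respect to $b_n$ is exactly $b$.

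Since $n\ge3$, controllability gives a vector $g$ with
$$g^TA^kb=s_k\triangleq3^{-k}k(2k-2k_0-1)\qquad\forall k\ge0.$$
Thus $g^Tb=0$. For $t<\tau$, $s_{\tau-t}$ is negative where $\bar u_t=1$ and positive where $\bar u_t=0$.

The shifts of $(s_k)$ span all sequences of the form $3^{-k}$ times a polynomial of degree at most two. So some $x$ has $g^TA^tx=(t-\tau)3^{-t}$, a sequence with a unique positive maximum at $t=\tau+1$. Let $x_0$ be a large multiple of $x$, perturbed slightly so that $\xi(3)\ne0$. The nominal trajectory $\bar x$ under $\bar u$ then satisfies
$$g^T\bar x_{\tau+1}\ge1+\max\{0,g^T\bar x_t\}\qquad\forall t\ne\tau+1.$$
Fix $\gamma>0$ so small that
$$W(x)\triangleq g^T(x-\bar x_{\tau+1})+\gamma|C(x-\bar x_{\tau+1})|$$
is at most $-\frac12$ at the origin and at every $\bar x_t$ with $t\ne\tau+1$.

*Uncertainty and constraints.* Let $\rho>0$ be small. The constants below do not depend on it. In $\Theta$, $b_n$ exceeds its nominal value by some $s\in[0,\rho]$, and all other entries of $(a,b,x_0)$ are within $\rho^2$ of theirs. Let $\mathcal U=[-\rho^2,1+\rho^2]$. Let $\mathcal X$ be the part of a large cube on which $W\le\bar\kappa\rho^2$, for a large constant $\bar\kappa$.

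*An informed controller.* These plants are minimal and in canonical form, so $\beta$ has a continuous inverse on $\beta(\Theta)$. A $\tau$-informed controller applies $\bar u$, except that $u_\tau=1-s$. Then $x_{\tau+1}=\bar x_{\tau+1}+O(\rho^2)$, and $x_t=\bar x_t+O(\rho)$ uniformly in $t$. The controller is therefore strictly safe. If it reads $s$ from a behavior nearest to the message, it also tolerates some $\varepsilon>0$, because the plants are stable.

*Lower bound.* We claim that no controller whose inputs $u_0,\dots,u_\tau$ depend causally on $y_0,\dots,y_{3n-2}$ alone satisfies (2) on $\Theta$. Suppose one does, and run it on the nominal plant. Then
$$\sum_{t<\tau}s_{\tau-t}(u_t-\bar u_t)+\gamma|C(x_{\tau+1}-\bar x_{\tau+1})|\le\bar\kappa\rho^2.$$
By the signs of $s_k$ and the choice of $\mathcal U$, each term is at least $-O(\rho^2)$. So each term is $O(\rho^2)$. This gives $u_t=\bar u_t+O(\rho^2)$ for $t<\tau$, and also for $t=\tau$ because $Cb\ne0$.

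A perturbation $(\tilde a,\tilde b,\tilde\xi)$ of the three polynomials preserves $y_0,\dots,y_{3n-2}$ exactly when
$$\tilde ay-\tilde bu-\tilde\xi\equiv0\pmod{z^{3n-1}}.\tag{13}$$
These are $3n-1$ linear equations in $3n$ unknowns. For $u=\bar u$, multiplication by $a$ turns the left side into
$$(\tilde ab-a\tilde b)\bar u+(\tilde a\xi-a\tilde\xi).$$
The first term is divisible by $z^{2n}$ and the second has degree less than $2n$, so the second vanishes. Since $a$ and $\xi$ are coprime and $\tilde a(0)=0$, we get $\tilde a=0$ and $\tilde\xi=0$. It follows that $\tilde b$ is a multiple of $z^n$.

So, at $u=\bar u$, the column of (13) belonging to $\tilde b_n$ is zero, and the other columns form an invertible matrix. For the actual input the coefficients change by $O(\rho^2)$. Hence (13) has a solution with $\tilde b_n=\rho$ and all other entries $O(\rho^3)$.

The perturbed plant lies in $\Theta$ and receives the same $u_0,\dots,u_\tau$. It reaches $x_{\tau+1}=\bar x_{\tau+1}+\rho b+O(\rho^2)$, where $W\ge\gamma\rho-O(\rho^2)>\bar\kappa\rho^2$. This proves the claim, and with it (a).

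For (b), Theorem 3 turns the informed controller into a strictly safe causal one. Suppose that $\mathbb{OP}$ with $N=3n-2$ were initially feasible. By the proof of Theorem 1, applying a solution of $\mathbb{OP}_0$ without reoptimizing would satisfy (2). By (5), its inputs up to $u_{N+1}$ use only $y_0,\dots,y_N$. This contradicts the claim. ∎

Thus, for SISO plants of order $n\ge3$, the horizon $3n-1$ in Theorem 3 cannot be reduced, and the horizon $40n$ in Theorem 2 is optimal up to a constant factor.

## VI. Conclusion

We have given an adaptive output feedback MPC scheme that is recursively feasible and convergent for any compact set of stabilizable and detectable linear plants, and we have shown when it can be started. Without noise, it can be made feasible exactly when some causal controller has a positive constraint margin. With noise, it matches any controller that is told the plant behavior at a time $N\ge N_1$, at a quadratic loss in noise tolerance that no causal controller avoids in general. The best exponent for horizons between $N_0$ and $N_1$ remains open, as does the question of which uncertainty sets admit a convex formulation with the same guarantees.
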